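# Approximate Bayesian Computation via Polynomial Dimension Reduction Cannot Improve on Sample Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhong and Ghosh proposed learning summary statistics for approximate Bayesian computation (ABC) by applying sufficient dimension reduction (SDR) to the raw data. We find the sharp limit of this approach for polynomial reductions. For a continuous sample of size $n$, any $o(n)$ polynomials of degree at most $k$ carry, to first order, no more Fisher information than the sample moments of order at most $k$. The coefficients are arbitrary, the summaries are observed exactly, and no nondegeneracy condition or limit theorem is assumed for them. The order $o(n)$ cannot be improved. A Bernstein–von Mises theorem shows that adding such summaries to the moments leaves the partial posterior asymptotically unchanged. Consequently, polynomial SDR can recover the full posterior throughout a regular model only if the moments are already exactly sufficient. For the Gaussian kernel at its usual bandwidth, we show that polynomial precision never suffices unless the score is a polynomial.

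## 1. Introduction

This article has two aims. The first is to determine how much information can survive a polynomial compression of a sample. The second is to decide when ABC based on such a compression reproduces the full posterior.

ABC draws parameters from the prior, simulates a data set for each, and keeps the parameters whose simulated summary $S$ is close to the observed one (Pritchard et al., 1999). As the tolerance shrinks, it targets the partial posterior $\Pi(\cdot\mid S)$. Information discarded by $S$ cannot be restored by further simulation.

Much is known about a given, well-behaved summary. Clarke and Ghosh (1995) and Yuan and Clarke (2004) proved asymptotic normality of partial posteriors. Li and Fearnhead (2018) and Frazier et al. (2018) developed the corresponding theory for ABC. These results concern summaries of fixed dimension that obey a central limit theorem, and they need a local limit theorem when the tolerance is negligible. More recently, Wieck-Sosa and Shalizi (2026) obtained consistency from a few random features, and Li and Tang (2026) gave nonasymptotic guarantees for neural summaries. Our question is how good the *best* summary in a large class can be.

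The question comes from Zhong and Ghosh (2016). Extending the polynomial regression of Fearnhead and Prangle (2012), they treat $\theta$ as a response and the whole sample as a predictor. They then reduce the predictor by the principal support vector machine (PSVM) of Li, Artemiou and Li (2011). Their robustness theorem assumes that a few linear functions of the sample are asymptotically sufficient. An autoregressive experiment leads them to suggest that the kernel version finds efficient summaries automatically. They leave open what happens when sufficiency is only approximate.

Let $nJ_k$ be the Godambe information of the sample moments of order at most $k$. We prove that every vector $S$ of $d$ polynomials of degree at most $k$ has Fisher information
$$I(S)\le n\{J_k+\omega(d/n)\,\mathrm{Id}\},\qquad \omega(0+)=0,$$
where $\omega$ does not depend on $S$. Thus either the moments are efficient, or the number of polynomial summaries needed for efficiency is proportional to the sample size. This is an asymptotic relative of the Pitman–Koopman–Darmois theorem.

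The difficulty is that $S$ is observed exactly and may be processed by any measurable function. Its components may nearly satisfy algebraic relations, and an arbitrarily small remainder can then be extracted and used. The invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) does not control such fine structure. Kane (2017) studies near relations of this kind for polynomial threshold functions.

The closest result we know is that of Hsieh et al. (2026). They obtain total variation bounds for the symmetric polynomials of degree $k$ under a Gaussian null, assuming added noise and approximate matching of moments up to an order proportional to $k^2\log n$. They allow dependent alternatives and slowly growing $k$, which we do not. Our theorem uses exactly $k$ moments, covers general continuous laws, and allows $o(n)$ arbitrary polynomials.

Section 2 gives the information bound and the limit of the partial posterior. Section 3 applies them to ABC via SDR. Section 4 discusses their scope. Proofs are in the appendices.

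## 2. Partial Posteriors Given Polynomial Summaries

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^q$ with law $P_\theta$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^p$. Write $P=P_{\theta_0}$ for the true law. Expectations and $L^2$ norms $\|\cdot\|$ refer to $P$ unless indicated otherwise. The integer $k\ge1$ is fixed.

**Definition 1.** A *polynomial summary of dimension $d$* is a map $S:\mathbb R^{nq}\to\mathbb R^d$ whose components are polynomials of total degree at most $k$. Its *partial posterior* $\Pi(\cdot\mid S)$ is any version of the conditional law of $\theta$ given $S(X_1,\dots,X_n)$.

Our bounds are uniform in the coefficients. These may therefore depend on $n$, on $\theta_0$, or on any number of simulations independent of the observed sample.

**Assumption 1.** $P$ has a Lebesgue density that vanishes outside a connected open set $\mathcal X$ and is bounded away from zero on compact subsets of $\mathcal X$.

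Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ that belong to $L^2(P)$. Let $M_n$ be the vector of sample means of a basis of $\mathcal P_k$. If $E|X_1|^{2k}<\infty$, we take $M_n$ to be the sample moments of order at most $k$.

**Theorem 1.** *Under Assumption 1, there is a linear space $\mathcal D$ of bounded functions, dense in $\mathcal P_k^\perp$, with the following property. For each $h\in\mathcal D$ there is a constant $C_h$ such that, for all $n,d\ge1$ and every polynomial summary $S$ of dimension $d$,*
$$\Big\|E\Big\{\sum_{i=1}^n h(X_i)\,\Big|\,S\Big\}\Big\|\le C_h\sqrt d. \tag{2.1}$$
*If $|s|\sup|h|\le1/2$ and $P_s=(1+sh)P$, then*
$$\sup_{|\varphi|\le1}\Big|\int\varphi(S)\,dP_s^n-\int\varphi(S)\,dP^n\Big|\le C_h|s|\sqrt d. \tag{2.2}$$
*For every $r\in\mathcal P_k^\perp$ there is a nondecreasing function $\omega_r$, with $\omega_r(0+)=0$, such that for all such $n,d,S$,*
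$$\Big\|E\Big\{\sum_{i=1}^n r(X_i)\,\Big|\,S\Big\}\Big\|^2\le n\,\omega_r(d/n). \tag{2.3}$$

*Proof.* See Appendix A. ∎

The right sides of (2.1) and (2.2) do not involve $n$. In these directions, $d$ polynomials of an arbitrarily large sample are worth only $O(d)$ raw observations.

**Assumption 2.** The model is differentiable in quadratic mean at $\theta_0$, with score $\ell$ and nonsingular Fisher information $I$.

Let $\ell_k$ be the componentwise projection of $\ell$ on $\mathcal P_k$, and put $J_k=E\ell_k\ell_k^T$. This is the familiar Godambe information of the moments; see Carron (2011) for its description by orthogonal polynomials. We have $J_k=I$ exactly when $\ell$ is a polynomial of degree at most $k$. The Fisher information of a statistic is $I(S)=\operatorname{Cov}\,E\{\sum_i\ell(X_i)\mid S\}$.

**Theorem 2.** *Under Assumptions 1 and 2, there is a nondecreasing function $\omega$, with $\omega(0+)=0$, such that for all $n,d\ge1$ and every polynomial summary $S$ of dimension $d$,*
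$$I(S)\le I(S,M_n),\qquad nJ_k\le I(S,M_n)\le n\{J_k+\omega(d/n)\,\mathrm{Id}\}.$$
*In the other direction, for $j\le n$,*
$$I(M_n,X_1,\dots,X_j)\ge nJ_k+j(I-J_k).$$

*Proof.* See Appendix B. ∎

When $J_k\ne I$, a first-order gain over the moments is therefore possible with $d$ proportional to $n$, and impossible with $d=o(n)$.

To describe the partial posterior, we require the moments to identify $\theta$.

**Assumption 3.** The prior has a density $\pi$ that is continuous and positive at $\theta_0$. For some $\rho>\max(p,2)$, the function $E_\theta|X_1|^{k\rho}$ is prior integrable and bounded near $\theta_0$. The matrix $J_k$ is nonsingular. For some $c>0$, the mean $m(\theta)=E_\theta M_n$ satisfies $|m(\theta)-m(\theta_0)|\ge c\min(1,|\theta-\theta_0|)$.

Put $\Delta_n=n^{-1/2}\sum_i\ell(X_i)$ and $\Delta_{n,k}=n^{-1/2}\sum_i\ell_k(X_i)$.

**Theorem 3.** *Under Assumptions 1–3, let $S_n$ be any polynomial summaries of dimension $o(n)$. Then, in probability,*
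$$\big\|\Pi\{\sqrt n(\theta-\theta_0)\in\cdot\mid S_n,M_n\}-N(J_k^{-1}\Delta_{n,k},\,J_k^{-1})\big\|_{TV}\to0.$$
*In particular, $\|\Pi(\cdot\mid S_n,M_n)-\Pi(\cdot\mid M_n)\|_{TV}\to0$ in probability.*

*Proof.* See Appendix B. ∎

**Remark 1.** The conditioning is on the exact value of the summary, a distinction raised in Remark 1 of Zhong and Ghosh (2016). The statistic $S_n$ need not be symmetric, have a density, or converge in law.

**Remark 2.** The results fail for discrete data, since one linear form with rationally independent coefficients determines an integer-valued sample. It is also necessary to bound the total degree. The first $j$ elementary symmetric polynomials have degree one in each observation, yet they determine $j$ moments.

The next two models are Examples 2 and 3 of Zhong and Ghosh, who computed the loss from using the sample mean. The calculations are in Appendix E.

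**Example 1.** For the shape $\alpha$ of a gamma law with known scale,
$$J_k=\sum_{j=1}^k\frac{(j-1)!}{j\,\alpha(\alpha+1)\cdots(\alpha+j-1)}.$$
At $\alpha=1$, the best asymptotic efficiency of $o(n)$ summaries of degree $k$ is $(6/\pi^2)\sum_{j\le k}j^{-2}$. This is about $0.61$, $0.76$ and $0.83$ for $k=1,2,3$.

**Example 2.** For Laplace location, the best efficiency is $1/2$ for $k=1,2$ and $7/12$ for $k=3$. No collection of $o(n)$ quadratics improves on the sample mean.

## 3. Approximate Bayesian Computation via Dimension Reduction

### 3.1. Approximate Sufficiency

The following procedures all see the data through a polynomial summary:

- linear SDR methods, including sliced inverse regression and linear PSVM;
- PSVM with a polynomial kernel;
- semi-automatic ABC with polynomial regressors;
- a neural network whose first layer consists of $d$ affine forms, whatever its later layers.

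Let $Q_n$ be a random probability measure on $\mathbb R^p$. We say that it *merges with the full posterior* if, in probability,
$$\sup_{s\in\mathbb R^p}|Q_n(\theta\le s)-\Pi(\theta\le s\mid X_1,\dots,X_n)|\to0.$$

**Assumption 4.** The full posterior of $\sqrt n(\theta-\theta_0)$ differs from $N(I^{-1}\Delta_n,I^{-1})$ by $o_P(1)$ in total variation.

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold. Suppose that $Q_n$ depends on the observed sample only through a polynomial summary of dimension $d_n$.*

*(a) If $\ell$ is not a polynomial of degree at most $k$, there is $c>0$, depending only on $P$, $\ell$ and $k$, such that $Q_n$ does not merge with the full posterior when $d_n\le cn$ for large $n$.*

*(b) Suppose that $\Theta$ is connected and that the assumptions hold at every $\theta_0$, with a common $\mathcal X$. Suppose that the log density $\log f_\theta(x)$ is continuously differentiable in $\theta$, with gradient continuous in $x$ and equal to the score. If $d_n=o(n)$ and $Q_n$ merges with the full posterior at every $\theta_0$, then the sample moments of order at most $k$ are exactly sufficient for every $n$.*

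*Proof.* See Appendix C. ∎

Conversely, if $\ell$ is a polynomial of degree at most $k$ and Assumption 3 also holds, Theorem 3 shows that $\Pi(\cdot\mid M_n)$ merges with the full posterior.

For $k=1$ and fixed $d$, merging is the hypothesis of the robustness theorem of Zhong and Ghosh. In the models of part (b), that hypothesis holds throughout $\Theta$ only when the sample mean is exactly sufficient.

### 3.2. PSVM with a Gaussian Kernel

Consider the kernel $\kappa(x,y)=\exp(-\gamma_n|x-y|^2)$ on $\mathbb R^{nq}$, with $\gamma_n=O(1/n)$ as in the median heuristic. Let $S_n=(f_1,\dots,f_{d_n})$ have components in its reproducing kernel Hilbert space. With Gaussian acceptance weights and tolerance $\varepsilon_n$, the ABC posterior is
$$\Pi_{\varepsilon_n}(d\theta\mid s)\propto E_\theta\exp\{-|S_n(Z)-s|^2/(2\varepsilon_n^2)\}\,\Pi(d\theta),$$
where $Z$ is a simulated sample and $s$ is the observed summary.

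**Theorem 5.** *Let Assumptions 1, 2 and 4 hold. Suppose that $P$ has all moments and that $\ell$ is not a polynomial. Suppose that $d_n=o(n)$ and, for some fixed $A>0$, the Hilbert space norms of the $f_j$ are at most $n^A$ and $\varepsilon_n\ge n^{-A}$. Then the ABC posterior does not merge with the full posterior.*

*Proof.* See Appendix D. ∎

In Algorithm 3 of Zhong and Ghosh, each summary has squared norm $\sum_jv_j^2/\lambda_j$. Here $v$ is a unit vector and the $\lambda_j$ are the retained eigenvalues of the centered Gram matrix. In the setting of Theorem 5, the algorithm can therefore be efficient only if the tolerance or a retained eigenvalue is smaller than every power of $1/n$ along a subsequence. Polynomial barriers for the prediction error of kernel regression are known (Ghorbani et al., 2021; Donhauser, Wu and Yang, 2021). Theorem 5 gives such a barrier for the posterior.

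### 3.3. An Autoregressive Example

**Example 3.** Let $Y_0=0$ and $Y_t=\beta Y_{t-1}+e_t$, with $|\beta|<1$. The innovations are i.i.d. with mean zero, variance $\sigma^2$, a finite fourth moment, and a positive absolutely continuous density of finite location information $I_e$. The full information for $\beta$ per observation tends to $\sigma^2I_e/(1-\beta^2)$. Appendix E shows that any $o(n)$ quadratic summaries satisfy
$$\limsup_n I(S_n)/n\le1/(1-\beta^2).$$
Least squares attains this value, and it equals the full information only for Gaussian innovations. The experiment of Zhong and Ghosh was run in exactly that case.

## 4. Discussion

For polynomial reductions of fixed degree and sublinear dimension, learning cannot add first-order information to the moments. It can still compress a long vector of moments, which matters for computation. To gain information, one must let the degree grow or apply nonpolynomial functions to individual observations before pooling them.

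We have not tracked the dependence of the constants on $k$. Theorem 5 does not cover exact conditioning on Gaussian kernel summaries. We also do not treat coefficients chosen from a pilot run on the observed data.

## Appendix A. Proof of Theorem 1

The gradient of any smooth function of $S$ lies in the row space of a matrix with $d$ rows and entries of degree at most $k-1$. Lemmas 1–3 show that such a row space is almost orthogonal to a particular vector field of degree $k$. The gradient may be arbitrarily large, but Lemma 4 shows that its averages over a random sphere are controlled by the function itself.

Several devices are borrowed. The counting of cubes is in the style of Vitushkin (see Yomdin and Comte, 2004). The differencing resembles that of Babai, Nisan and Szegedy (1992). The amplification is a random self-reduction (Blum, Luby and Rubinfeld, 1993). Restriction to a random circle was used by Kane (2011).

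Throughout this appendix, $C$ depends only on $k$.

### A.1. Polynomial families on a torus

Let $\mathbb T=\mathbb R/\mathbb Z$, with volume one. A polynomial on $\mathbb R^d\times\mathbb T^N$ means a polynomial in $c\in\mathbb R^d$ and the *torus variables* $\cos2\pi t_j$, $\sin2\pi t_j$. We use the theorem of Milnor (1964): a real algebraic subset of $\mathbb R^M$ defined by equations of degree at most $D$ has at most $D(2D-1)^{M-1}$ connected components.

**Lemma 1.** *Let $1\le d\le N/2$ and $s>0$. Let $f$ be a real polynomial on $\mathbb R^d\times\mathbb T^N$ of degree at most $D$, where $D\ge2$. Put*
$$\Omega=\{t:f(c,t)<s\text{ for some }c\},\qquad\Omega_c=\{t:f(c,t)<2s\}.$$
*Let $V$ be the supremum of the volumes of the projections of the sets $\Omega_c$ on $N-2d$ coordinates. For every integer $K\ge3$,*
$$\operatorname{vol}\Omega\le(4D)^{3N}K^{-d}+(2K)^NV.$$

*Proof.* By Sard's theorem, choose $a\in\mathbb R^N$ with $\sum_j|a_j|<s$ such that, for every set $U$ of $2d$ indices,
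$$Z_U=\{(c,t):\partial f/\partial t_j=a_j\text{ for all }j\in U\}$$
is empty or a manifold of dimension $N-d$. Divide $\mathbb T^N$ into closed cubes by a uniformly shifted grid of mesh $1/K$. The projection of $Z_U$ on any $N-d+1$ coordinates of $t$ is null. So, almost surely, no point of $Z_U$ has more than $N-d$ coordinates on the grid.

Call a cube *critical* if it meets the projection of some $Z_U$. In such a cube, take a face of smallest dimension meeting that projection. Let $L$ be the translated subtorus obtained by fixing the coordinates that are constant on this face. At most $N-d$ coordinates are fixed. The projection misses the relative boundary of the face, so some component of $Z_U\cap(\mathbb R^d\times L)$ projects entirely into its relative interior. That component determines the face.

There are at most $2^N$ sets $U$ and $2^NK^{N-d}$ sets $L$. Each pair gives at most $(2D)^{3N}$ components, by Milnor's theorem in $\mathbb R^{d+2N}$. Each face belongs to at most $2^N$ cubes. Hence the critical cubes have total volume at most $(4D)^{3N}K^{-d}$.

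Now fix $t\in\Omega$, and choose $c$ with $f(c,t)<s$ before drawing the grid. Suppose that $t$ lies in a noncritical cube. Identify it with a cube in $\mathbb R^N$, and let $t^*$ minimize $x\mapsto f(c,x)-a\cdot x$ on it. Then $t^*\in\Omega_c$. At each coordinate of $t^*$ off the grid we have $\partial f/\partial t_j=a_j$, so there are fewer than $2d$ such coordinates.

Thus some projection of $\Omega_c$ on $N-2d$ coordinates contains a grid point. Each grid point is uniformly distributed, so this event has probability at most $2^NK^NV$. Integrating over $t\in\Omega$ proves the lemma. ∎

For $t\in(\mathbb T^j)^n$, define $\chi^{(j)}(t)\in\mathbb C^n$ by $\chi^{(j)}_i(t)=\exp\{2\pi\mathrm i(t_{i1}+\dots+t_{ij})\}$.

**Lemma 2.** *Let $0\le j\le k$ and $\gamma_j=(32^jj!)^{-1}$. For every $\beta\in(0,1)$ there is $\eta=\eta(j,k,\beta)\in(0,1]$ with the following property. Suppose that $1\le d\le\gamma_jn$. Let $\Phi:\mathbb R^d\times(\mathbb T^j)^n\to\mathbb C^n$ be polynomial, of total degree at most $k$ and of degree at most $j-1$ in the torus variables. Then*
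$$\operatorname{vol}\{t:|\Phi(c,t)-\chi^{(j)}(t)|<\eta\sqrt n\text{ for some }c\}<\beta^n.$$

*Proof.* We use induction on $j$. For $j=0$ we have $\Phi=0$ and $\chi^{(0)}=(1,\dots,1)$, so $\eta=1$ works.

Let $j\ge1$. By adding unused parameters, assume $d=\lfloor\gamma_jn\rfloor\ge\gamma_jn/2$. Choose $K\ge3$ with $(8k)^{3j}K^{-\gamma_j/2}\le\beta/2$, and set
$$b=\frac{\beta}{4(2K)^j},\qquad\delta=(b^2/4)^4,\qquad\beta'=(b^2/2)^4,\qquad\eta=\frac{\delta}{6}\,\eta(j-1,k,\beta').$$

Suppose that the conclusion fails. Apply Lemma 1 with $f=|\Phi-\chi^{(j)}|^2$, $s=\eta^2n$, $D=2k$ and $N=jn$. It gives a single $c$ for which a projection of $\Omega_c$, omitting $2d$ coordinates, has volume at least $b^n$. Further projection cannot reduce volume. So there is a set $U$ of at least $n-2d\ge n/2$ indices $i$ such that the projection $W$ of $\Omega_c$ on $(\mathbb T^j)^U$ has volume at least $b^n$.

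Write a point of $(\mathbb T^j)^U$ as $(y,x)$, where $x=(t_{ij})_{i\in U}$. By Cauchy–Schwarz, the triples $(y,x,x')$ with $(y,x)\in W$ and $(y,x')\in W$ have volume at least $b^{2n}$.

Call $i$ *separated* if $w_i=e^{2\pi\mathrm ix_i}-e^{2\pi\mathrm ix_i'}$ has modulus at least $\delta$. Each index independently fails to be separated with probability at most $\delta$. The pairs $(x,x')$ with fewer than $n/4$ separated indices therefore have volume at most $2^n\delta^{n/4}\le b^{2n}/2$.

By Fubini's theorem, we can fix $x,x'$, with a set $U'$ of $n'\ge n/4$ separated indices, and fix $y_i$ for $i\in U\setminus U'$, so that the admissible values of $y=(y_i)_{i\in U'}$ have volume at least
$$b^{2n}/2\ge(\beta')^{n'}.$$

Replace the sines and cosines belonging to indices outside $U$ by a vector $u$ of free real parameters. With $c$ and the coordinates just chosen held fixed, define
$$\Phi'_i(u,u',y)=\{\Phi_i(c;y,x,u)-\Phi_i(c;y,x',u')\}/w_i,\qquad i\in U'.$$
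A monomial of $\Phi(c,\cdot)$ of degree $j-1$ in the variables of $y$ contains no other torus variable, so it cancels. Hence $\Phi'$ has degree at most $j-2$ in those variables, and total degree at most $k$. After padding, it has $8jd\le\gamma_{j-1}n'$ parameters.

Each admissible $y$ extends to two points of $\Omega_c$. Subtracting the two approximations shows that, for suitable $u,u'$,
$$|\Phi'(u,u',y)-\chi^{(j-1)}(y)|<2\eta\sqrt{2n}/\delta<\eta(j-1,k,\beta')\sqrt{n'}.$$
This contradicts the induction hypothesis. ∎

### A.2. Row spaces of polynomial matrices

Put $m=2k+10$. Let $G$ be an $n\times m$ matrix whose rows $g_i$ are independent and uniform on the unit sphere of $\mathbb R^m$. For a unit vector $u$, the coordinates of $Gu$ are independent with density $\nu(z)\propto(1-z^2)^{(m-3)/2}$ on $[-1,1]$.

Let $H_j$ be the orthogonal polynomial of degree $j$ for $\nu$, normalized by $H_j(1)=1$. We use three classical facts (Atkinson and Han, 2012, Chapter 2).

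1. A spherical harmonic of degree $j$ that is invariant under the orthogonal maps fixing $u$ is a multiple of $H_j(g\cdot u)$.
2. For uniform $g$, we have $E\{H_j(g\cdot u')\mid g\cdot u\}=H_j(u\cdot u')H_j(g\cdot u)$.
3. $H_j(\cos\alpha)=E(\cos\alpha+\mathrm iw\sin\alpha)^j$, where $w$ has density proportional to $(1-w^2)^{(m-4)/2}$ on $[-1,1]$.

Write $\tau(G,u)=(H_k(g_i\cdot u))_{i\le n}$.

**Lemma 3.** *Let $A(G)$ be a real $d\times n$ matrix whose entries are polynomials of degree at most $k-1$ in $G$. Let $R_G$ be the orthogonal projection on its row space. For every unit vector $u$,*
$$E|R_G\tau(G,u)|^2\le Cd.$$

*Proof.* Put $\xi(g)=\prod_{l=1}^k(g^{(2l-1)}+\mathrm ig^{(2l)})$, where superscripts denote coordinates. Then $|\xi|\le1$ on the sphere. Define
$$v(G)=R_G(\operatorname{Re}\xi(g_i))_{i\le n},\qquad\mu=E|v|^2\le n,\qquad\lambda=n^{-1}\sum_iE\{v_i(G)\overline{\xi(g_i)}\}.$$
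Since $R_G$ is a projection, $\operatorname{Re}\lambda=\mu/n$. We first show that $\mu\le Cd$, and may assume $\mu>0$.

Let $\sigma$ be an independent uniform permutation of $\{1,\dots,n\}$. For $t\in(\mathbb T^k)^n$, obtain $G^t$ by rotating the $l$th coordinate pair of row $\sigma(i)$ through the angle $2\pi t_{il}$, for all $i$ and $l$. Given $\sigma$, the matrix $G^t$ has the law of $G$. The rotation multiplies $\xi(g_{\sigma(i)})$ by $\chi_i^{(k)}(t)$. Therefore the vector with coordinates
$$V_i(t)=\overline{\xi(g_{\sigma(i)})}\;v_{\sigma(i)}(G^t)$$
satisfies $EV(t)=\lambda\chi^{(k)}(t)$ and $E|V(t)|^2\le\mu$.

Take $\eta=\eta(k,k,1/2)$ from Lemma 2, and let $L=\lceil2n/(\eta^2\mu)\rceil\le3n/(\eta^2\mu)$. The mean $\widetilde V$ of $L$ independent copies of $V$ satisfies
$$E|\widetilde V(t)/\lambda-\chi^{(k)}(t)|^2\le n^2/(L\mu)\le\eta^2n/2.$$
By Fubini's theorem and Markov's inequality, there is a realization for which $|\widetilde V(t)/\lambda-\chi^{(k)}(t)|<\eta\sqrt n$ on a set of volume at least $1/2$.

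In this realization, each copy of $V(t)$ is a real linear combination of the $d$ vectors with coordinates $\overline{\xi(g_{\sigma(i)})}A_{a,\sigma(i)}(G^t)$, $a\le d$. These have degree at most $k-1$ in the torus variables. Thus $\widetilde V(t)/\lambda=\Phi(c(t),t)$ for a polynomial $\Phi$ that is linear in $c\in\mathbb R^{Ld}$ and meets the degree conditions of Lemma 2. That lemma forces $Ld>\gamma_kn$. Hence $\mu\le3d/(\eta^2\gamma_k)$.

Finally, $\operatorname{Re}\xi$ is a spherical harmonic of degree $k$, and it equals $k^{-k/2}$ at some unit vector $e$. Let $O$ be uniform among the orthogonal maps sending $u$ to $e$. Fact 1 gives
$$H_k(g\cdot u)=k^{k/2}E_O\operatorname{Re}\xi(Og).$$
For each $O$, the bound on $\mu$ holds with $\xi(Og_i)$ in place of $\xi(g_i)$, by a change of variables. Jensen's inequality completes the proof. ∎

### A.3. Averaging the gradient

Let $du$ denote the uniform probability measure on the unit sphere of $\mathbb R^m$.

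**Lemma 4.** *For smooth $F:\mathbb R^n\to\mathbb R$ and bounded measurable $Y$,*
$$E\Big|\int Y(u)\,(\nabla F)(Gu)\,du\Big|^2\le C\sup|Y|^2\,\|F\|^2_{L^2(\nu^n)}.$$

*Proof.* Fix $u,u'$ at angle $\alpha\in(0,\pi)$. For uniform $g$, put $z=g\cdot u$ and $z'=g\cdot u'$. Let $r$ be the length of the projection of $g$ on the plane spanned by $u$ and $u'$.

The joint density $f$ of $(z,z')$ is proportional to $(1-r^2)_+^{k+3}$. Each of $\partial_z$ and $\partial_{z'}$ differentiates along a vector of length $1/\sin\alpha$ in that plane. Hence
$$|\partial_z\partial_{z'}f|\le C(\sin\alpha)^{-2}(1-r^2)^{-2}f.$$
For polynomials $\phi$ and $\psi$, integration by parts gives
$$|E\phi'(z)\psi'(z')|\le C(\sin\alpha)^{-2}E\{|\phi(z)\psi(z')|(1-r^2)^{-2}\}.$$

Since $z^2+z'^2\le1+|\cos\alpha|$, at least one of $1-z^2$ and $1-z'^2$ is at least $(\sin^2\alpha)/4$. Also $1-r^2=(1-z^2)(1-w^2)$, where $w$ is independent of $z$ and has the law in Fact 3. In particular, $E(1-w^2)^{-4}<\infty$. The same factorization holds with $z'$ in place of $z$. Applying Cauchy–Schwarz on each of the two events yields
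$$|E\phi'(z)\psi'(z')|\le C(\sin\alpha)^{-6}\|\phi\|_{L^2(\nu)}\|\psi\|_{L^2(\nu)}.$$
This bilinear form therefore defines a symmetric operator $B$ on $L^2(\nu)$ that annihilates constants and has norm at most $C(\sin\alpha)^{-6}$.

Let $T\phi(z)=E\{\phi(z')\mid z\}$. By Facts 2 and 3, its norm $\varrho$ on functions of mean zero satisfies
$$\varrho\le E\{1-(1-w^2)\sin^2\alpha\}^{1/2}\le1-C^{-1}\sin^2\alpha.$$

Independence of the rows gives
$$E\{\nabla F(Gu)\cdot\nabla F(Gu')\}=\sum_i\big\langle F,\,(T^{\otimes(i-1)}\otimes B\otimes T^{\otimes(n-i)})F\big\rangle.$$
This holds for polynomials, and hence for smooth $F$ by approximation in $C^1([-1,1]^n)$.

The sum of operators on the right preserves each subspace of the Hoeffding decomposition of $L^2(\nu^n)$. On a subspace involving $s$ coordinates, its norm is at most
$$s\varrho^{s-1}\|B\|\le\|B\|/(1-\varrho)\le C(\sin\alpha)^{-8}.$$
For independent uniform $u,u'$, the angle has density proportional to $(\sin\alpha)^{m-2}$, and $m-2\ge10$. Expanding the square in the statement and integrating proves the lemma. ∎

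**Lemma 5.** *Let $z\sim\nu^n$. Let $S:\mathbb R^n\to\mathbb R^d$ be polynomial of degree at most $k$, and let $F=\varphi(S)$ with $\varphi$ smooth. Then*
$$\Big|\sum_iE\{H_k(z_i)\,\partial_iF(z)\}\Big|\le C\sqrt d\,\|F\|_{L^2(\nu^n)}.$$

*Proof.* Expand each gradient $(\nabla S_a)(Gu)$, $a\le d$, in monomials of $u$. Use the coefficient vectors as the rows of $A(G)$. There are at most $Cd$ rows, each of degree at most $k-1$ in $G$. By the chain rule, $\nabla F(Gu)$ lies in their span for every $u$.

Let $(Y_b)$ be an orthonormal basis of the polynomials of degree at most $k$ on the sphere, and write $\tau(G,u)=\sum_bY_b(u)\tau_b(G)$. The sum in the statement equals
$$E\int R_G\tau(G,u)\cdot\nabla F(Gu)\,du=\sum_bE\Big\{R_G\tau_b(G)\cdot\int Y_b(u)\nabla F(Gu)\,du\Big\}.$$
By Lemma 3,
$$\sum_bE|R_G\tau_b|^2=\int E|R_G\tau(G,u)|^2\,du\le Cd.$$
Cauchy–Schwarz and Lemma 4 finish the proof. ∎

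### A.4. General densities

Take a unit vector $e\in\mathbb R^q$, a number $\sigma>0$, and a closed ball whose closed $\sigma$-neighbourhood lies in $\mathcal X$. Let $y$ be uniform on the ball, and let $z\sim\nu$ be independent of $y$. Let $Q$ be the law of $y+\sigma ze$. With $\psi=-(H_k\nu)'$, define a signed measure $\lambda$ by
$$\int\phi\,d\lambda=E\int_{-1}^1\phi(y+\sigma te)\psi(t)\,dt=E\Big\{H_k(z)\frac{\partial}{\partial z}\phi(y+\sigma ze)\Big\},$$
where the last equality holds for smooth $\phi$.

Both $Q$ and $\lambda$ have bounded densities with compact support in $\mathcal X$. By Assumption 1, $h=d\lambda/dP$ is bounded and $P/2\ge\delta Q$ for some $\delta\in(0,1)$. Since $H_k$ is orthogonal to polynomials of lower degree, $h\in\mathcal P_k^\perp$. Let $\mathcal D$ be the linear span of all such $h$.

*Density.* Suppose that $\phi\in L^2(P)$ is orthogonal to $\mathcal D$. It is locally integrable on $\mathcal X$. Varying the ball shows that $\int\phi(y+\sigma te)\psi(t)\,dt=0$ for almost every $y$ at distance greater than $\sigma$ from the complement of $\mathcal X$.

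The moments of $\psi$ vanish through order $k$, and its moment of order $k+1$ is nonzero. Dividing by $\sigma^{k+1}$ and letting $\sigma\to0$ gives $(e\cdot\nabla)^{k+1}\phi=0$ in the sense of distributions. This holds for every $e$, so all derivatives of order $k+1$ vanish. As $\mathcal X$ is connected, $\phi\in\mathcal P_k$. Thus $\mathcal D$ is dense in $\mathcal P_k^\perp$.

*The main bound.* We claim that, for $h\in\mathcal D$, every probability measure $P'\ge P/2$, and every $F=\varphi(S)\in L^2(P'^n)$,
$$\Big|\sum_i\int F(x)\,h(x_i)\,dP(x_i)\prod_{j\ne i}dP'(x_j)\Big|\le C_h\sqrt d\,\|F\|_{L^2(P'^n)}. \tag{A.1}$$
By linearity, it suffices to treat $h=d\lambda/dP$. Both sides are continuous in $F\in L^2(P'^n)$, so we may take $\varphi\in C_c^\infty(\mathbb R^d)$.

Write $P'=\delta Q+(1-\delta)Q'$. Independently for each $i$, declare $i$ *active* with probability $\delta$ and put $X_i=y_i+\sigma z_ie$. Otherwise draw $X_i$ from $Q'$. The sum in (A.1) equals
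$$\delta^{-1}E\sum_{i\text{ active}}H_k(z_i)\,\partial F/\partial z_i.$$
Condition on the active set, the $y_i$ and the inactive observations. Then $S$ is a polynomial of degree at most $k$ in the active $z_i$. Lemma 5 and Jensen's inequality give (A.1) with $C_h=C/\delta$.

Taking $P'=P$ in (A.1) proves (2.1) by duality. For $P'=P_s$, the sum in (A.1) is the derivative of $\int F\,dP_s^n$ in $s$, and integration proves (2.2). Finally, conditional expectation is a contraction, so (2.3) holds with
$$\omega_r(x)=\inf_{h\in\mathcal D}\big(\|r-h\|+C_h\sqrt x\big)^2.$$
Density of $\mathcal D$ gives $\omega_r(0+)=0$. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1. Proof of Theorem 2

Put $T=(S,M_n)$, $r=\ell-\ell_k$ and $d_0=\dim\mathcal P_k$. Then $I(S)\le I(T)$, and
$$E\Big\{\sum_i\ell(X_i)\,\Big|\,T\Big\}=\sum_i\ell_k(X_i)+E\Big\{\sum_ir(X_i)\,\Big|\,T\Big\}.$$
The first term is $T$-measurable and uncorrelated with $\sum_ir(X_i)$. The two terms are therefore uncorrelated. The first has covariance $nJ_k$. Applying (2.3) to the components $r_a$ gives the upper bound, with $\omega(x)=\sum_a\omega_{r_a}\{(1+d_0)x\}$.

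If $S=(X_1,\dots,X_j)$, the second term is $\sum_{i\le j}r(X_i)+E\{\sum_{i>j}r(X_i)\mid T\}$. These summands are again uncorrelated, and the first has covariance $j(I-J_k)$. ∎

### B.2. Proof of Theorem 3

Let $T_n=(S_n,M_n)$. Fix $K$, and define
$$A_n=\{\sqrt n\,|M_n-m(\theta_0)|\le K\},\qquad\Lambda_n(t)=\exp(t^T\Delta_{n,k}-t^TJ_kt/2).$$
Both depend only on $M_n$, and $\Delta_{n,k}$ is uniformly bounded on $A_n$.

*Step 1: the likelihood of the summary.* We show that, for fixed $t$,
$$\sup_{|\varphi|\le1}\big|E_{\theta_0+t/\sqrt n}\{\varphi(T_n)1_{A_n}\}-E\{\varphi(T_n)1_{A_n}\Lambda_n(t)\}\big|\to0. \tag{B.1}$$
By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the full likelihood ratio is $L_n=\exp\{t^T\Delta_n-t^TIt/2+o_P(1)\}$. For $h\in\mathcal D$, put
$$R_n=\prod_i\{1+h(X_i)/\sqrt n\}=\exp\Big\{n^{-1/2}\sum_ih(X_i)-\|h\|^2/2+o_P(1)\Big\}.$$
For large $n$, both $L_n$ and $R_n$ are nonnegative with mean at most one, and their limits in law have mean one. They are therefore uniformly integrable. In particular, the singular part of $P^n_{\theta_0+t/\sqrt n}$ has mass tending to zero.

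The central limit theorem and the orthogonality of $h$ and $\ell_k$ give
$$\limsup_nE\,1_{A_n}|L_n-\Lambda_n(t)R_n|\le E\big|e^{Z_1-EZ_1^2/2}-e^{Z_2-EZ_2^2/2}\big|,$$
where $(Z_1,Z_2)$ is centered Gaussian and $E(Z_1-Z_2)^2=\|t^Tr-h\|^2$. The right side is the $L^1$ distance between two Gaussian laws with identity covariance whose means are $\|t^Tr-h\|$ apart. It is at most $\|t^Tr-h\|$.

On the other hand, $1_{A_n}\Lambda_n(t)$ is a uniformly bounded function of $T_n$. By (2.2) with $s=n^{-1/2}$,
$$\sup_{|\varphi|\le1}\big|E\{\varphi(T_n)1_{A_n}\Lambda_n(t)(R_n-1)\}\big|\to0.$$
Letting $h\to t^Tr$ proves (B.1).

*Step 2: the joint measures.* Define finite measures in $(t,s)$ by
$$\mu_n(dt,ds)=1_{A_n}\frac{\pi(\theta_0+t/\sqrt n)}{\pi(\theta_0)}\,P^n_{\theta_0+t/\sqrt n}(T_n\in ds)\,dt,$$
$$\widetilde\mu_n(dt,ds)=1_{A_n}\Lambda_n(t)\,P^n(T_n\in ds)\,dt.$$
On $\{|t|\le R\}$, their difference tends to zero in total variation, by (B.1) and dominated convergence. Since $J_k>0$, the mass $\widetilde\mu_n(|t|>R)$ tends to zero as $R\to\infty$, uniformly in $n$.

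For $\theta=\theta_0+t/\sqrt n$, with $|t|$ and $n$ large, Assumption 3 implies that $\sqrt n\,|M_n-m(\theta)|\ge(c/2)\min(\sqrt n,|t|)$ on $A_n$. The Marcinkiewicz–Zygmund and Markov inequalities give
$$P_\theta^n(A_n)\le C(1+E_\theta|X_1|^{k\rho})\min(\sqrt n,|t|)^{-\rho}.$$
Integrate separately over a small neighbourhood of $\theta_0$ and over its complement. This gives
$$\mu_n(|t|>R)\le C\{R^{p-\rho}+n^{(p-\rho)/2}\}.$$
Hence $\|\mu_n-\widetilde\mu_n\|_{TV}\to0$.

*Step 3: conditioning.* Replacing the $s$-marginal of $\mu_n$ by that of $\widetilde\mu_n$ changes $\mu_n$ by at most $\|\mu_n-\widetilde\mu_n\|_{TV}$. Therefore
$$\int\|\mu_n(\cdot\mid s)-\widetilde\mu_n(\cdot\mid s)\|_{TV}\,\widetilde\mu_n(ds)\le2\|\mu_n-\widetilde\mu_n\|_{TV}\to0.$$
On $A_n$, these conditional laws are the partial posterior of $t$ and $N(J_k^{-1}\Delta_{n,k},J_k^{-1})$. Moreover,
$$\widetilde\mu_n(ds)\ge(2\pi)^{p/2}(\det J_k)^{-1/2}\,1_{A_n}P^n(T_n\in ds).$$
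The asserted convergence thus holds on $A_n$. Letting $K\to\infty$ proves the first statement. Applying it also with $S_n$ constant proves the second. ∎

## Appendix C. Proof of Theorem 4

(a) Choose a unit vector $a$ with $\delta=a^T(I-J_k)a>0$, and choose $c>0$ with $\omega(c)\le\delta/2$. Let $W_n$ be any square-integrable function of the summary and of independent simulations. Theorem 2, applied conditionally on the simulations, gives
$$E(a^T\Delta_n-W_n)^2\ge\delta/2 \tag{C.1}$$
whenever $d_n\le cn$.

Suppose that $Q_n$ merges with the full posterior. Let $U_n$ be the vector of marginal medians of $\sqrt n(\theta-\theta_0)$ under $Q_n$. Assumption 4 gives $IU_n-\Delta_n\to0$ in probability. Let $W_n$ be $a^TIU_n$ truncated to $[-K,K]$.

Since $|\Delta_n|^2$ is uniformly integrable, the left side of (C.1) tends to $E(|Z|-K)_+^2$, where $Z\sim N(0,a^TIa)$. For large $K$, this contradicts (C.1).

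(b) By (a) and continuity in $x$, the gradient $\nabla_\theta\log f_\theta$ is a polynomial of degree at most $k$ on $\mathcal X$ for every $\theta$. These polynomials form a finite-dimensional space, which is closed under pointwise limits. Integrating along a path in $\Theta$ shows that $\log f_\theta-\log f_{\theta_0}$ is such a polynomial. The factorization theorem gives sufficiency. ∎

## Appendix D. Proof of Theorem 5

The kernel is translation invariant, so we may center the sample vector $X$ at its mean under $P^n$. Choose an integer $k>16A+3$. Write $\kappa=\kappa'+\kappa''$, where
$$\kappa'(x,y)=e^{-\gamma_n|x|^2-\gamma_n|y|^2}\sum_{j=0}^k\frac{(2\gamma_nx\cdot y)^j}{j!}.$$
Both kernels are positive semidefinite, and $|\kappa''(x,y)|\le|2\gamma_nx\cdot y|^{k+1}$.

By the theorem on sums of kernels (Aronszajn, 1950), each $f_j$ splits as $f_j'+f_j''$, with norms at most $n^A$ in the respective spaces. Each $f_j'$ is $e^{-\gamma_n|x|^2}$ times a polynomial of degree at most $k$. Thus $S_n'=(f_j')_{j\le d_n}$ is a function of $d_n+1$ such polynomials.

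Let $\widetilde X$ be an independent copy of $X$. The inner product $X\cdot\widetilde X$ is a sum of $n$ i.i.d. centered terms, so $E|X\cdot\widetilde X|^{2k+2}=O(n^{k+1})$. Cauchy–Schwarz in the tensor square of the Hilbert space gives
$$Ef_j''(X)^2\le n^{2A}\{E\kappa''(X,\widetilde X)^2\}^{1/2}=O(n^{2A-(k+1)/2}).$$

For large $n$, both $|S_n|$ and $|S_n'|$ are everywhere at most $n^{A+1/2}$. Replacing the observed value $S_n(X)$ by $S_n'(X)$ therefore changes the logarithm of every acceptance weight by at most
$$D_n=2n^{3A+1/2}|S_n(X)-S_n'(X)|.$$
We have $ED_n^2=O(n^{8A+2-(k+1)/2})\to0$.

The two resulting posteriors have density ratio between $e^{-2D_n}$ and $e^{2D_n}$, so their total variation distance tends to zero in probability. By Theorem 4(a), $\Pi_{\varepsilon_n}\{\cdot\mid S_n'(X)\}$ does not merge with the full posterior. Neither, then, does the ABC posterior. ∎

## Appendix E. Derivation of Examples

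### E.1. Example 1

Take unit scale, so that the score is $\log x-E\log X_1$. The Laguerre polynomial $L_j^{(\alpha-1)}$ has squared norm $\alpha(\alpha+1)\cdots(\alpha+j-1)/j!$ under the gamma law. Rodrigues' formula and $j$ integrations by parts give $E\{L_j^{(\alpha-1)}(X_1)\log X_1\}=-1/j$. Summing the squared projections gives $J_k$. At $\alpha=1$, we have $I=\pi^2/6$.

### E.2. Example 2

Take unit scale and location zero. The score is $\operatorname{sign}(x)$ and $I=1$. Even powers are orthogonal to the score and to odd powers. The covariances of the score with $x$ and $x^3$ are $1$ and $6$. The moments of orders $2$, $4$ and $6$ are $2$, $24$ and $720$. Hence $J_1=J_2=1/2$ and $J_3=(720-288+72)/864=7/12$.

### E.3. Example 3

Let $\psi$ be the location score of the innovations. Write $\psi(e)=e/\sigma^2+r(e)$, so that $r$ is orthogonal to $1$ and $e$. The score for $\beta$ is
$$\sigma^{-2}\sum_{s<t\le n}\beta^{t-1-s}e_te_s+\sum_{s<t\le n}\beta^{t-1-s}r(e_t)e_s.$$
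The first sum has variance $n/(1-\beta^2)+O(1)$. It remains to show that the conditional expectation of the second sum given $S_n$ has norm $o(\sqrt n)$.

The terms of the second sum are orthogonal. Divide time into blocks of length $b$, complete the last block, and keep only the pairs within a block. This changes the sum by a variable of variance $O(n/b+b)$.

Each $r(e_t)e_s$ is orthogonal to every monomial of degree at most two in the innovations of its block. If the exponent of $e_t$ is at most one, this follows from the definition of $r$. Otherwise $e_s$ is absent from the monomial, and it follows from $Ee_s=0$.

At the true $\beta$, the summary $S_n$ is quadratic in the innovations. Applying (2.3) to the i.i.d. blocks shows that the retained sum has conditional expectation of norm $o(\sqrt n)$. Let $n\to\infty$ and then $b\to\infty$.
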